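# Superharmonicity and the Cost of Computing the Kernel Estimate of a Multivariate Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of a kernel density estimate built on $n$ points of $\mathbb R^d$, with $d$ unrestricted. The kernel has a fixed nonincreasing radial profile, which is computable, Hölder at the origin, and decays at least polynomially. Let $\nu(\varepsilon)$ be the smallest dimension in which this profile is within $\varepsilon$ of a superharmonic one. We construct from the data a grid of size $(n\nu/\varepsilon)^{\mathrm O(\nu\log\nu)}$ on which the normalized estimate comes within $\mathrm O(\varepsilon)$ of its supremum. Conversely, maximizing the estimate to an accuracy polynomial in $\varepsilon/N$ solves the independent set problem for cubic graphs with $N<\nu(\varepsilon)$ vertices. Under a randomized, almost-everywhere form of the exponential time hypothesis, relative accuracy $1/n$ is therefore attainable in quasi-polynomial time if and only if $\nu(\varepsilon)$ is polylogarithmic in $1/\varepsilon$, and it is never attainable in polynomial time for a compactly supported kernel. For the Epanechnikov, biweight and triweight kernels the problem is NP-hard under randomized reductions.

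*Index Terms* — **Multivariate density, mode, kernel estimate, superharmonic function, computational complexity.**

*AMS Classification*: **62G05, 68Q25, 31B05.**

## 1 Introduction

Since Parzen [19], the usual way to estimate the mode of a density has been to maximize a kernel estimate. From observations $X_1,\ldots,X_n$ in $\mathbb R^d$, a kernel $K$ and a bandwidth $h>0$, one forms

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)$$

and takes

$$\hat\theta_n\in\operatorname{argmax}_{\mathbb R^d}f_n. \tag{1.1}$$

This definition hides a nonconcave optimization problem, and a regular search grid has a size exponential in $d$. For this reason Abraham, Biau and Cadre [1], following Devroye [9], used the sample $S_n=\{X_1,\ldots,X_n\}$ itself as the grid. They proved consistency and a rate of convergence for compactly supported radial nonincreasing kernels. For the later theory in fixed dimension, see Abraham, Biau and Cadre [2], Dasgupta and Kpotufe [8] and Arias-Castro, Qiao and Zheng [4].

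In high dimension the sample can be a poor grid. Suppose that the support of $K$ is the unit ball and that the observations form a regular simplex of edge $1.1\,h$. Then $f_n$ is larger at the center of the simplex than at any observation, by a factor of order $n$. So the computational question behind [1] remains. Can the data generate a manageable grid that does find the maximum of $f_n$, or is (1.1) intrinsically expensive?

The available answers concern particular kernels. Lee, Li, Musco, Phillips and Tai [15] gave a quasi-polynomial algorithm for the Gaussian kernel at fixed relative accuracy; see also Shenmaier [21]. Luo, Musco and Widdershoven [16] extended this to a class containing the logistic and sigmoid kernels, and to the Cauchy kernel. Their running time at relative accuracy $\delta$ is $\exp\big(\tilde{\mathrm O}(\delta^{-2}\log^3n)\big)$, which is exponential when $\delta=1/n$. Hardness is known for the uniform kernel (Ben-David, Eiron and Simon [7], and [16]). Lower bounds or polynomial algorithms for the kernels used in practice are asked for in [16].

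We treat all radial nonincreasing kernels at once, under a mild condition at zero and at infinity. The cost of (1.1) turns out to be governed by one potential-theoretic quantity: *the smallest dimension in which the profile of $K$ is nearly superharmonic*. We call it the *superharmonic index* of $K$. For computable kernels, the index replaces $d$ in the exponent of the size of a search grid. In the other direction, in every dimension below the index, maximizing $f_n$ to high accuracy is as hard as a combinatorial problem with that many variables. Under the exponential time hypothesis, in the form stated below, these two facts characterize the kernels for which (1.1) can be computed to relative accuracy $1/n$ in quasi-polynomial time.

Section 2 contains the main results, and Section 3 discusses examples and limitations. The proofs are in Section 4. The appendix shows how to evaluate the index.

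## 2 Main results

We write $\|\cdot\|$ for the Euclidean norm. The kernel is proportional to $M(\|\cdot\|)$, where the profile $M:[0,\infty)\to[0,1]$ does not depend on $d$. Normalizing constants play no role in (1.1), and the data can be divided by $h$. We thus work with

$$F_n(x)=\frac1n\sum_{i=1}^nM\big(\|x-X_i\|\big).$$

The following assumption is in force throughout.

**(H)** *$M$ is nonincreasing, and there exist an integer $\kappa\ge1$ and $\varepsilon_0\in(0,1/2]$ such that $M(\varepsilon^\kappa)\ge1-\varepsilon$ and $M(\varepsilon^{-\kappa})\le\varepsilon$ for all $0<\varepsilon\le\varepsilon_0$.*

In particular $M(0)=1$ and $1/n\le\sup F_n\le1$. Away from the origin, $M$ need not even be continuous. We call $M$ *computable* if, for rational $r$, the value $M(r)$ can be approximated within $\delta$ in time polynomial in $1/\delta$ and in the length of $r$.

For an integer $N\ge4$, let $\mathcal S_N$ be the set of bounded nonincreasing functions $G$ on $(0,\infty)$ such that

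$$s\mapsto G\big(s^{-1/(N-2)}\big)\quad\text{is concave.}$$

These are the profiles of the bounded radial superharmonic functions on $\mathbb R^N$. The sets $\mathcal S_N$ increase with $N$. The *superharmonic index* is

$$\nu(\varepsilon)=\min\Big\{N\ge4:\ \sup_{r>0}|M(r)-G(r)|\le\varepsilon\ \text{ for some }G\in\mathcal S_N\Big\},$$

with $\min\emptyset=\infty$. In both theorems, $\varepsilon\le\varepsilon_0$ is the reciprocal of an integer and $C$ depends only on $\kappa$.

### 2.1 A grid whose size does not depend on the dimension

**Theorem 2.1** *Assume (H) and that $M$ is computable. There is a deterministic algorithm which, given $\varepsilon$, an integer $N\ge\nu(\varepsilon)$ and rational points $X_1,\ldots,X_n$ in any dimension $d$, constructs a grid containing $S_n$, with at most*

$$(nN/\varepsilon)^{CN\log N}$$

*points, and selects in it a point $\tilde\theta_n$ such that*

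$$F_n(\tilde\theta_n)\ge\sup_{\mathbb R^d}F_n-13\,\varepsilon.$$

*The running time is at most $(nN/\varepsilon)^{CN\log N}$ times a polynomial in $N$, $1/\varepsilon$ and the length of the input.*

The idea is as follows. For a smooth profile in $\mathcal S_N$, the Hessian of $F_n$ has nonpositive trace on every $N$-dimensional subspace of $\mathbb R^d$. (Such functions are studied by Harvey and Lawson [12].) At each point there are therefore fewer than $N$ directions of positive curvature. The grid enumerates the possible moves in a few directions supplied by the data, and steps of mean shift type (Fukunaga and Hostetler [10]) take care of all the others.

### 2.2 A lower bound in every dimension below the index

A graph is *cubic* if all its degrees equal 3. Its *independence number* $\alpha$ is the largest size of a set of pairwise nonadjacent vertices. Computing $\alpha$ for cubic graphs is NP-hard (Garey, Johnson and Stockmeyer [11]). A *$\delta$-solver* is a routine which, given a sample, returns with probability at least $2/3$ a point $x$ such that $F_n(x)\ge\sup F_n-\delta$.

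**Theorem 2.2** *Assume (H). There is a randomized procedure, depending on $M$ only through $\kappa$, whose input is $\varepsilon$, a cubic graph with $N$ vertices and an integer $n\ge(N/\varepsilon)^C$. It takes time polynomial in $n$, apart from calls to a solver on samples of size $n$ in $\mathbb R^N$. Its output never exceeds $\alpha$. If $N<\nu(\varepsilon)$ and the routine called is an $(\varepsilon/N)^C$-solver, the output equals $\alpha$ with probability at least $2/3$.*

### 2.3 The tractable kernels

Let MODE($M$) be the following problem. Given $n$ points in dimension $d\le n$, with rational coordinates of at most $n$ bits, find $x$ such that

$$F_n(x)\ge(1-1/n)\sup F_n.$$

Algorithms may be randomized, with success probability $2/3$. We use the exponential time hypothesis in its randomized, almost-everywhere form.

**(ETH)** *There is $c_0>0$ such that every randomized algorithm running in time $2^{c_0N}$ fails, for each large enough even $N$, to compute with probability $2/3$ the independence number of some cubic graph with $N$ vertices.*

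This follows from the corresponding hypothesis for 3-SAT by standard reductions (Impagliazzo, Paturi and Zane [13], Johnson and Szegedy [14]).

**Corollary 2.1** *Assume (H) and (ETH). There is $c>0$, depending only on $\kappa$ and $c_0$, such that any algorithm for MODE($M$) with running time $T(n)\ge n$ satisfies, for all large $n$,*

$$\log T(n)\ge c\,\min\big\{\nu(n^{-c}),\,n^c\big\}.$$

**Corollary 2.2** *Assume (H) and that $M$ is computable.*

*(i) If $\nu$ is bounded, MODE($M$) can be solved in polynomial time.*

*(ii) Under (ETH), it can be solved in time $\exp\big((\log n)^{\mathrm O(1)}\big)$ if and only if $\nu(\varepsilon)\le(\log(1/\varepsilon))^{\mathrm O(1)}$ as $\varepsilon\to0$.*

*(iii) Under (ETH), it can be solved in time $\exp\big(\mathrm O(n^\delta)\big)$ for every $\delta>0$ if and only if $\nu(\varepsilon)=\mathrm O(\varepsilon^{-\delta})$ for every $\delta>0$.*

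**Corollary 2.3** *Assume (H).*

*(i) Under (ETH), if $M$ has compact support, MODE($M$) has no polynomial algorithm.*

*(ii) If $\nu(\varepsilon)\ge\varepsilon^{-c}$ for some $c>0$ and all small $\varepsilon$, then MODE($M$) is NP-hard under randomized Turing reductions. This applies to $M(r)=(1-r^2)_+^s$ for every $s>0$.*

## 3 Discussion

For the usual kernels, the index has the order of $-rM'(r)/M(r)$ at the radius where $M(r)=\varepsilon$ (Proposition A.1). This gives the following running times for MODE($M$). The lower bounds on time assume (ETH).

| Profile $M(r)$ | Order of $\nu(\varepsilon)$ | Upper bound | Lower bound |
|---|---|---|---|
| $(1+r^2)^{-s}$ | $1$ | polynomial | |
| $e^{-r^p}$, logistic, sigmoid | $\log(1/\varepsilon)$ | $\exp\mathrm O(\log^2n\,\log\log n)$ | |
| $e^{-r^2/(1-r^2)}\mathbf 1_{\{r<1\}}$ | $\log^2(1/\varepsilon)$ | $\exp\mathrm O(\log^3n\,\log\log n)$ | $\exp\Omega(\log^2n)$ |
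| $(1-r^2)_+^s$, $s\ge1$ | $\varepsilon^{-1/s}$ | $\exp\mathrm O(n^{2/s}\log^2n)$ | $\exp\Omega(n^{c/s})$ |

In the last line, $c$ does not depend on $s$. The values $s=1,2,3$ give the Epanechnikov, biweight and triweight kernels. For $s=3$, maximizing $F_n$ is the same as computing Tukey's bisquare estimate of multivariate location at a fixed scale. That problem is thus NP-hard under randomized reductions, although it can be solved in subexponential time.

The choice of the kernel is commonly regarded as secondary. For computation in high dimension it is decisive. In particular, the reservations expressed in [1] about the argmax estimate are justified, under (H) and (ETH), for the whole class of kernels considered there and for every search method.

The hardness does not come from fitting noise. The samples in Theorem 2.2 are, up to rounding, independent draws from a density. The required accuracy does not depend on $n$, so for large $n$ it is much coarser than the sampling error of $F_n$.

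Our results have three limitations. The lower bounds concern the worst case and high accuracy, and say nothing about a fixed relative error. The exponents in Theorem 2.1 are too large for practical use. Finally, we do not decide polynomial solvability when $\nu$ is unbounded but $\mathrm O(\log(1/\varepsilon))$, a range that contains the Gaussian kernel.

Several devices in the proofs have precedents. Guessing a few data points in order to approach an unknown center goes back to the core-sets of Bădoiu, Har-Peled and Indyk [6]. Enumerating the coordinates of a solution in a small subspace is used by Arora, Barak and Steurer [5]. The encoding of a graph by a form on the sphere is due to Motzkin and Straus [17] and Nesterov [18]. Alman, Chu, Schild and Song [3] classified kernels for a different task, linear algebra with kernel matrices, where the criterion is polynomial approximability.

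## 4 Proofs

We write $m=N-2$. If $G\in\mathcal S_N$ has oscillation at most 2, the concave function $\psi(s)=G(s^{-1/m})$ satisfies $0\le s\psi'(s)\le2$. Hence

$$|G(r)-G(r')|\le2m\,|\log(r/r')|. \tag{4.1}$$

### 4.1 Proof of Theorem 2.1

Increasing $N$ by one if needed, we assume that $q=N/2\ge2$ is an integer. In this paragraph, a positive number is *moderate* if it and its reciprocal are at most $(nN/\varepsilon)^{C}$ for some $C=C(\kappa)$. We argue in exact arithmetic and deal with rounding at the end. The proof uses four lemmas.

**Lemma 4.1** *One can compute rational radii $a_j\in[\varepsilon^\kappa,\varepsilon^{-\kappa}]$, moderate in number, and rational weights $c_j\ge0$ with $\sum_jc_j\le1$, such that*

$$G(r)=\frac{\varepsilon}{1+r^2}+\sum_jc_j\min\big\{1,(a_j/r)^m\big\}$$

*satisfies $\sup|G-M|\le6\varepsilon$.*

**Proof of Lemma 4.1** Take radii increasing from $\varepsilon^\kappa$ to $\varepsilon^{-\kappa}$, with consecutive ratios at most $e^{\varepsilon/m}$. Let $M_j\in[0,1]$ approximate $M(a_j)$ within $\varepsilon$. Let $\psi$ be the least nondecreasing concave function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(a_j^{-m})\ge M_j$ for all $j$. Then $G_1(r)=\psi(r^{-m})$ is a sum of the announced form.

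Let $G_0\in\mathcal S_N$ be within $\varepsilon$ of $M$. The function $G_0+2\varepsilon$ is nonnegative and is at least $M_j$ at $a_j$. Thus $G_1\le G_0+2\varepsilon\le M+3\varepsilon$. By (4.1), $M$ varies by at most $4\varepsilon$ between consecutive radii, so $G_1\ge M-5\varepsilon$ on $[\varepsilon^\kappa,\varepsilon^{-\kappa}]$. Outside this interval the same inequality follows from (H). ■

Set $\Phi(x)=n^{-1}\sum_iG(\|x-X_i\|)$. Both $G$ and $\Phi$ are Lipschitz with constant $A=1+m\varepsilon^{-\kappa}$. Let $x^*$ maximize $\Phi$, and put $\delta_0=\varepsilon/A$. It suffices to construct a grid that contains a point within $\delta_0$ of $x^*$. Indeed, the maximizer $\tilde\theta_n$ of $\Phi$ over such a grid satisfies $\Phi(\tilde\theta_n)\ge\Phi(x^*)-\varepsilon$, and $|\Phi-F_n|\le6\varepsilon$.

Let $R=\min_i\|x^*-X_i\|$. As the grid contains $S_n$, we may assume that $R>\delta_0$. Moreover,

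$$\varepsilon/n\le\Phi(x^*)\le G(R)\le2\varepsilon^{-2\kappa}/R^2,$$

so $R\le D:=(2n\varepsilon^{-2\kappa-1})^{1/2}$.

Let $-g(t)$ be the left derivative of $t\mapsto G(\sqrt t)$, that is,

$$g(t)=\frac{\varepsilon}{(1+t)^2}+\frac m2\,t^{-q}\sum_{j:\,a_j^2<t}c_ja_j^m.$$

Superharmonicity enters only through the fact that

$$t\mapsto t^qg(t)\quad\text{is nondecreasing.} \tag{4.2}$$

Put $t_i^*=\|x^*-X_i\|^2$. The derivative of $n\Phi$ at $x^*$ in a direction $y$ is the minimum of $-2\sum_i\gamma_i\langle x^*-X_i,y\rangle$ over $\gamma_i\in[g(t_i^*),g(t_i^*+)]$. It is nonpositive for every $y$. By the separation theorem, we can fix numbers $\gamma_i$ in these intervals such that

$$\sum_i\gamma_i(x^*-X_i)=0. \tag{4.3}$$

Their sum $W$ is at least the moderate number $W_0=\varepsilon/(1+D^2)^2$.

For $z\in\mathbb R^d$ and $I\subset\{1,\ldots,n\}$, we write

$$y=z-x^*,\quad t_i=\|z-X_i\|^2,\quad b_i=\langle z-X_i,y\rangle,\quad v_I(z)=\sum_{i\in I}g(t_i)(z-X_i).$$

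We also let $u_i(z)=(z-X_i)/\|z-X_i\|$, with $u_i(X_i)=0$.

**Lemma 4.2** *Let $y\ne0$. Assume that $8q\max\{|b_i|,\|y\|^2\}\le t_i$ for $i\in I$, and that $b_i\le\|y\|^2/2$ for $i\notin I$. Then*

$$\langle v_I(z),y\rangle\ge\frac W2\|y\|^2-4q\sum_{i\in I}\gamma_i\frac{b_i^2}{t_i}.$$

**Proof of Lemma 4.2** Note that $t_i^*=t_i-2b_i+\|y\|^2$. We claim that, for $i\in I$,

$$g(t_i)\,b_i\ge\gamma_i\Big(b_i-\frac{\|y\|^2}2-\frac{4qb_i^2}{t_i}\Big). \tag{4.4}$$

If $0\le b_i\le\|y\|^2/2$, the left side is nonnegative and the right side is nonpositive.

If $b_i>\|y\|^2/2$, then $t_i^*<t_i$. By (4.2) and Bernoulli's inequality, $g(t_i)\ge\gamma_i(t_i^*/t_i)^q\ge\gamma_i(1-2qb_i/t_i)$, which gives (4.4).

If $b_i<0$, then $t_i^*>t_i$. Put $w=q(2|b_i|+\|y\|^2)/t_i\le3/8$. By (4.2), $g(t_i)\le\gamma_ie^w\le\gamma_i(1+2w)$. Since $2w|b_i|\le4qb_i^2/t_i+\|y\|^2/4$, (4.4) holds again.

For $i\notin I$ we have $0\ge\gamma_i(b_i-\|y\|^2/2)$. Add all these inequalities, and observe that $\sum_i\gamma_ib_i=W\|y\|^2$ by (4.3). ■

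Put $s_0=W_0\delta_0^2/4$ and $\eta=s_0/(nA)^2$. Since $\|v_I(z)\|\le nA$,

$$\langle v_I(z),y\rangle\ge s_0\quad\Longrightarrow\quad\|z-\eta v_I(z)-x^*\|^2\le\|y\|^2-\eta s_0. \tag{4.5}$$

In the next two lemmas, $\lambda=1/(8\sqrt q)$.

**Lemma 4.3** *From $z_0\in\mathbb R^d$ and $r\in[\delta_0,2D]$, one can construct a list of moderate size with the following property. If $\|z_0-x^*\|\le r$, the list contains a point within $r\sqrt{1-\lambda^2}$ of $x^*$.*

**Proof of Lemma 4.3** Let $I(z)=\{i:\|z-X_i\|^2\ge8qr^2\}$ and $z_{k+1}=z_k-\eta v_{I(z_k)}(z_k)$. The list consists of the points

$$z_k\quad\text{and}\quad z_k\pm\lambda r\,u_i(z_k),\qquad1\le i\le n,\quad0\le k\le\lceil4D^2/(\eta s_0)\rceil.$$

Suppose that none of them has the required property. Consider an iterate $z=z_k$ with $\|y\|\le r$. Then $\|y\|^2>(1-\lambda^2)r^2\ge0.99\,r^2$. Also $|b_i|\le\lambda r\sqrt{t_i}$ for all $i$, since otherwise one of the points $z\pm\lambda ru_i(z)$ would be at squared distance at most $\|y\|^2-\lambda^2r^2$ from $x^*$.

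For $i\in I(z)$, this gives $8q|b_i|\le\sqrt q\,r\sqrt{t_i}\le t_i$ and $8q\|y\|^2\le t_i$. For $i\notin I(z)$, it gives $b_i\le r^2/\sqrt8\le\|y\|^2/2$. By Lemma 4.2,

$$\langle v_{I(z)}(z),y\rangle\ge W\Big(\frac{\|y\|^2}2-\frac{r^2}{16}\Big)\ge s_0.$$

By (4.5) and induction, every step lowers the squared distance to $x^*$ by at least $\eta s_0$. This is impossible, because that squared distance starts at or below $4D^2$. ■

Iterating Lemma 4.3 down to the scale $\delta_0$ would put a factor $\log(1/\varepsilon)$ in the exponent. The next lemma handles all the small scales in one stage.

**Lemma 4.4** *From $z_0\in\mathbb R^d$, one can construct a list of $(nN/\varepsilon)^{\mathrm O(q\log q)}$ points with the following property. If $\|z_0-x^*\|\le R/(50q)$, the list contains a point within $\delta_0$ of $x^*$.*

**Proof of Lemma 4.4** Write $u_i=u_i(z_0)$ and $\Sigma=\sum_i(\gamma_i/W)u_iu_i^T$. We use Theorem 3.1 of Rudelson and Vershynin [20]. It states that if $\xi_1,\ldots,\xi_k$ are independent copies of a random vector with $\|\xi\|\le a$ and $\|\mathbf E\xi\xi^T\|\le1$, then

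$$\mathbf E\Big\|\frac1k\sum_{j=1}^k\xi_j\xi_j^T-\mathbf E\xi\xi^T\Big\|\le C_1a\sqrt{\frac{\log k}k}$$

whenever the right side is less than 1. Here $C_1$ is absolute and the norm is the operator norm.

Take $\xi=(\Sigma+\lambda^2\mathrm{Id})^{-1/2}u_i$, where $i$ is drawn with probability $\gamma_i/W$, so that $a=1/\lambda$. For some $k=\mathrm O(q\log q)$, there is a realization whose deviation is at most $1/2$. Hence there is a set $J$ of at most $k$ indices such that

$$y^T\Sigma y\le2\max_{j\in J}\langle u_j,y\rangle^2+\lambda^2\|y\|^2\quad\text{for all }y\in\mathbb R^d. \tag{4.6}$$

Let $\delta=\delta_0/(48\sqrt q)$. We enumerate all sets $J$ of at most $k$ indices, and all numbers $\tau_j\in\delta\mathbb Z$, $j\in J$, with $|\tau_j|\le D+\delta$. For each choice we run the following iteration from $z_0$, for $\lceil D^2/\min\{\delta^2,\eta s_0\}\rceil$ steps, and we list all the iterates.

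- If $|\langle u_j,z-z_0\rangle-\tau_j|>2\delta$ for some $j\in J$, move $z$ by $\pm\delta u_j$, with the sign that reduces this discrepancy.
- Otherwise replace $z$ by $z-\eta v_I(z)$, with $I=\{1,\ldots,n\}$.

Consider the run in which $J$ satisfies (4.6) and $|\tau_j-\langle u_j,x^*-z_0\rangle|\le\delta$ for all $j\in J$. Let $z$ be an iterate with $\delta_0<\|y\|\le R/(50q)$.

In a step of the first kind, $|\langle u_j,y\rangle|>\delta$ and the move has the correct sign. So $\|y\|^2$ decreases by at least $\delta^2$.

In a step of the second kind, $|\langle u_j,y\rangle|\le3\delta$ for all $j\in J$. Every observation is at distance at least $0.99\,R$ from both $z$ and $z_0$. Therefore Lemma 4.2 applies, and

$$\|u_i(z)-u_i\|\le\frac{2\|z-z_0\|}{\|z_0-X_i\|}\le\frac1{12q}.$$

Since $b_i^2/t_i=\langle u_i(z),y\rangle^2$, inequality (4.6) yields

$$\frac{4q}W\sum_i\gamma_i\frac{b_i^2}{t_i}\le8q\,y^T\Sigma y+\frac{\|y\|^2}{18q}\le144q\delta^2+\frac{\|y\|^2}8+\frac{\|y\|^2}{36}\le0.22\,\|y\|^2.$$

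Thus $\langle v_I(z),y\rangle\ge W\|y\|^2/4\ge s_0$, and (4.5) applies.

In both cases the iterate remains within $R/(50q)$ of $x^*$, and its squared distance to $x^*$ drops by at least $\min\{\delta^2,\eta s_0\}$. Some iterate is therefore within $\delta_0$ of $x^*$. ■

**Proof of Theorem 2.1** Start from every pair $(X_i,r)$, where $r=2^l\delta_0\le2D$ for an integer $l\ge0$. For one of these pairs, $\|X_i-x^*\|=R\le r<2R$. Apply Lemma 4.3 to each pair, then to each point obtained with $r$ replaced by $r\sqrt{1-\lambda^2}$, and so on. Perform $\lceil128q\log(100q)\rceil$ rounds, stopping a branch when $r<\delta_0$. One of the resulting points is within $\max\{\delta_0,R/(50q)\}$ of $x^*$. Now apply Lemma 4.4 to all of them, and let the grid consist of all the points produced. It has $(nN/\varepsilon)^{\mathrm O(q\log q)}$ points, and one of them is within $\delta_0$ of $x^*$.

It remains to account for rounding. Each useful step above lowers the squared distance to $x^*$ by a moderate amount, and the inequalities were proved at arbitrary points $z$. We may therefore round the iterates, step lengths and unit vectors with a small enough moderate error, at the price of doubling the numbers of steps and rounds. At rational points, $g(t_i)$ and $\Phi$ are rational and are computed exactly. ■

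### 4.2 Proof of Theorem 2.2

In this paragraph, a positive number is *moderate* if it and its reciprocal are at most $(N/\varepsilon)^C$ for some $C=C(\kappa)$. Every parameter of the procedure is chosen as a function of $N$, $\varepsilon$ and $\kappa$ alone. We may assume that $N\ge10$. We write $\bar x=x/\|x\|$, and $U$ denotes a uniform point of the unit sphere of $\mathbb R^N$.

The proof has two ingredients. The failure of superharmonicity gives a radial density whose smoothed version peaks away from the origin, and so on a whole sphere. A perturbation then reproduces a prescribed polynomial on that sphere.

Fix a smooth probability density $\omega$ supported in $[-1,1]$. Put $\tau=\varepsilon/(4m)$ and $L=\kappa\log(4/\varepsilon)$. For $u\in[-L-1,L+2]$, let $p_u$ be the probability density on $\mathbb R^N$ proportional to

$$\|y\|^{-m}\,\omega\Big(\frac{\log\|y\|-u}\tau\Big),$$

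and let $\Psi_u(x)=\int M(\|x-y\|)\,p_u(y)\,\mathrm dy$. Since $m\tau\le1$, direct differentiation gives $\int|\partial_1^kp_u|=\mathrm O\big((\tau e^u)^{-k}\big)$ for $k\le3$, with absolute constants. So the directional derivatives of $\Psi_u$ up to order 3 have a moderate bound.

**Lemma 4.5** *There exist a moderate $\beta\le\varepsilon$ and a regular grid $\mathcal U\subset[-L-1,L+2]$ of moderate size such that, if $N<\nu(\varepsilon)$, then $\sup\Psi_u\ge\Psi_u(0)+\beta$ for some $u\in\mathcal U$.*

**Proof of Lemma 4.5** Let $\varphi(u)=\int M(e^{u+\tau s})\,\omega(s)\,\mathrm ds$, $\varepsilon_1=\varepsilon/4$ and $\delta=\varepsilon_1/(2L+3)$. We first show that

$$\varphi''(u)+m\varphi'(u)>\delta\quad\text{for some }u\in[-L-1,L+2]. \tag{4.7}$$

Suppose not. By (H), $\varphi\ge1-\varepsilon_1$ to the left of $u_0=-L-1$, and $\varphi\le\varepsilon_1$ to the right of $L+1$. Choose $u_1\in[L+1,L+2]$ with $|\varphi'(u_1)|\le\varepsilon_1$. Define

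$$\gamma(u)=\varphi(u)+\delta(u_1-u)/m\quad\text{on }[u_0,u_1].$$

Extend $\gamma$ continuously, as a constant to the left of $u_0$, and by $\gamma'(u)=\gamma'(u_1)e^{-m(u-u_1)}$ to the right of $u_1$. Then $\gamma$ and $e^{mu}\gamma'(u)$ are nonincreasing, which means that $G(r)=\gamma(\log r)$ belongs to $\mathcal S_N$. On each of the three intervals, $|\gamma-\varphi|\le2\varepsilon_1$. Since $\varphi(u+\tau)\le M(e^u)\le\varphi(u-\tau)$, inequality (4.1) gives $|M-G|\le2\varepsilon_1+2m\tau=\varepsilon$. This contradicts $N<\nu(\varepsilon)$ and proves (4.7).

The derivative of $\varphi''+m\varphi'$ is $\mathrm O(\tau^{-3})$. So a grid of moderate mesh contains a point $u$ where $\varphi''+m\varphi'\ge\delta/2$. In the variable $v=\log\|y\|$, the Laplacian of a radial function is $e^{-2v}(\partial_v^2+m\partial_v)$. With $\Omega(v)=\omega((v-u)/\tau)$, we obtain

$$\Delta\Psi_u(0)=\frac{\int M(e^v)\,(\Omega''-m\Omega')(v)\,\mathrm dv}{\int e^{2v}\,\Omega(v)\,\mathrm dv}\ge\frac{\varphi''(u)+m\varphi'(u)}{e^{2u+2\tau}}\ge\frac\delta{4e^{2u}}.$$

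As $\Psi_u$ is radial, its gradient vanishes at 0 and its Hessian there is $N^{-1}\Delta\Psi_u(0)\,\mathrm{Id}$. Taylor's formula at a small enough moderate radius gives the result. ■

Fix a smooth distribution function $\chi$ on $[0,\infty)$ with $\chi(s)=s^4/2$ for $s\le1$ and $\chi(2)=1$. For $B>0$, let $\sigma$ be the radial law on $\mathbb R^N$ given by $\sigma(\|y\|\le t)=\chi(t/B)$. Put

$$c_N=\frac{96}{N(N+2)(N+4)(N+6)}.$$

**Lemma 4.6** *There is a function $\Lambda$ such that, for every harmonic homogeneous polynomial $H$ of degree 4 and every $x\neq0$,*

$$\int M(\|x-y\|)\,H(\bar y)\,\sigma(\mathrm dy)=\Lambda(\|x\|)\,H(\bar x).$$

*Moreover, for an absolute constant $C_0$ and all $0<r\le B/4$,*

$$\Lambda(r)\ge(r/B)^4\big(c_NM(r+)-C_0M(B/2)\big).$$

**Proof of Lemma 4.6** Let $r=\|x\|$. By the Funk–Hecke formula,

$$\int_{\|y-x\|<a}H(\bar y)\,\sigma(\mathrm dy)=\ell(r,a)H(\bar x), \tag{4.8}$$

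where $\ell$ does not depend on $H$. Let $\pi$ be the probability measure with $\pi\big((t,\infty)\big)=M(t+)$. The first assertion holds with $\Lambda(r)=\int\ell(r,a)\,\pi(\mathrm da)$. For $r\le B/4$, we examine three ranges of $a$.

*Case $a\le r$.* On the ball in (4.8), the signed measure has a density that is a positive multiple of $f(y)=H(y)\|y\|^{-N}$. We have

$$\Delta\big(H(y)\|y\|^k\big)=k(k+N+6)\,H(y)\|y\|^{k-2},$$

so $\Delta^4f=0$ away from the origin. By Pizzetti's mean value formula, the average of $f$ over the sphere of center $x$ and radius $t<r$ is

$$f(x)+\sum_{j=1}^3\frac{t^{2j}\Delta^jf(x)}{2^j\,j!\,N(N+2)\cdots(N+2j-2)}=f(x)\Big(1-\frac{t^2}{r^2}\Big)^3.$$

Hence $\ell(r,a)\ge0$.

*Case $r<a\le B/2$.* The ray of direction $U$ leaves the ball at distance $\rho=b+\sqrt{b^2+c}$ from the origin, where $b=\langle x,U\rangle$ and $c=a^2-r^2$. The left side of (4.8) is $\mathbf E\big[H(U)\chi(\rho/B)\big]$, and here $\chi(\rho/B)=\rho^4/(2B^4)$. The part of $\rho^4$ that is even in $U$ equals $8b^4+8b^2c+c^2$. Now $H$ is even, and it is orthogonal on the sphere to the polynomials of degree at most 3. So the expectation equals $4B^{-4}\,\mathbf E[H(U)b^4]$.

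For a standard normal vector $Z$, we have $\mathbf E[H(Z)\langle x,Z\rangle^4]=24H(x)$ and $\mathbf E\|Z\|^8=N(N+2)(N+4)(N+6)$. Therefore $\ell(r,a)=c_N(r/B)^4$, independently of $a$.

*Case $a>B/2$.* The left side of (4.8) is still $\mathbf E\big[H(U)\chi(\rho/B)\big]$, and now $c\ge3B^2/16$. The fourth derivative of $b\mapsto\chi(\rho/B)$ is then $\mathrm O(B^{-4})$. Subtract its Taylor polynomial of degree 3, and take $\bar x$ where $|H|$ is largest on the sphere. This gives $|\ell(r,a)|=\mathrm O\big((r/B)^4\big)$, with an absolute constant.

Integrating the three estimates against $\pi$ proves the lemma. ■

**Proof of Theorem 2.2** If $e^{-N/8}>\beta/4$, then $2^N$ is moderate and the procedure computes $\alpha$ by enumeration. We assume from now on that $e^{-N/8}\le\beta/4$.

*The polynomial.* Let $E$ be the edge set of the graph, and put

$$Q(x)=\sum_ix_i^4+2\sum_{\{i,j\}\in E}x_i^2x_j^2,\qquad H(x)=\frac{6\|x\|^4}{N+2}-Q(x).$$

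As the graph is cubic, $\Delta Q=24\|x\|^2$, so $H$ is harmonic. On the unit sphere, $|H|\le1$. The theorem of Motzkin and Straus [17] states that the minimum of $Q$ on the unit sphere is $1/\alpha$. Consequently, for $x\neq0$,

$$\lceil1/Q(\bar x)\rceil\le\alpha,\quad\text{with equality if }Q(\bar x)\le1/\alpha+1/N^2. \tag{4.9}$$

*The density.* Let $\eta=\beta/8$. For $u\in\mathcal U$, consider the probability measure

$$\mu_u(\mathrm dy)=(1-\eta)\,p_u(y)\,\mathrm dy+\eta\,\big(1+H(\bar y)\big)\,\sigma(\mathrm dy),$$

where $B$ is chosen below. Let $F(x)=\int M(\|x-y\|)\,\mu_u(\mathrm dy)$. Then $|F-\Psi_u|\le\eta$. By Lemma 4.6, $F(x)$ is the sum of a radial function and of $\eta\Lambda(\|x\|)H(\bar x)$.

Take the value of $u$ given by Lemma 4.5. Let $x$ satisfy $F(x)\ge\sup F-\zeta$, where $\zeta\le\beta/4$, and put $r=\|x\|$. Then

$$\Psi_u(x)-\Psi_u(0)\ge\beta/2.$$

Since $\Psi_u$ has a moderate Lipschitz constant, $r\ge r_1$ for a moderate $r_1$.

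Let $Y$ have density $p_u$. The difference $M(\|x-Y\|)-M(\|Y\|)$ is almost surely at most $M(r+)$, unless $\|x-Y\|<\min\{r,\|Y\|\}$. In that event the angle between $x$ and $Y$ is less than $\pi/3$, which has probability at most $e^{-N/8}\le\beta/4$. Hence

$$M(r+)\ge\beta/4,$$

and (H) gives $r\le r_2:=(8/\beta)^\kappa$.

Using (H) again, choose a moderate $B\ge4r_2$ such that $C_0M(B/2)\le c_N\beta/8$. By Lemma 4.6,

$$\Lambda(r)\ge\Lambda_0:=(r_1/B)^4c_N\beta/8.$$

Compare $x$ with the point of the same norm whose direction minimizes $Q$. This gives $\eta\Lambda_0\big(Q(\bar x)-1/\alpha\big)\le\zeta$. We fix the moderate number $\zeta=\eta\Lambda_0/N^2$. By (4.9), every $x$ with $F(x)\ge\sup F-\zeta$ then satisfies $\lceil1/Q(\bar x)\rceil=\alpha$.

*The sample.* Draw $n$ independent points from $\mu_u$ and round each with error at most $\delta_1$. With probability at least $0.9$, this can be simulated in polynomial time, using rejection for the factor $1+H$.

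The function $M(\|x-\cdot\|)$ is a mixture of indicators of balls centered at $x$. By (H), the radii larger than the moderate number $(8/\zeta)^\kappa$ have total weight at most $\zeta/8$. Balls form a Vapnik–Chervonenkis class of dimension $\mathrm O(N)$. So, with probability at least $0.9$, the empirical measure of the unrounded points is within $\mathrm O(\sqrt{N/n})$ of $\mu_u$ on all balls (van der Vaart and Wellner [22], Sections 2.6 and 2.14).

The number of rounded points in a ball of radius $a$ lies between the numbers of unrounded points in the concentric balls of radii $a\pm\delta_1$. A line meets the shell between these two balls in a set of length at most $4\sqrt{\delta_1(a+\delta_1)}$. Under $\mu_u$, the conditional density of $\|y\|$ given $\bar y$ has a moderate bound. Hence, for a small enough moderate $\delta_1$, for $n\ge(N/\varepsilon)^C$ and $C$ large enough,

$$\sup|F_n-F|\le\zeta/4$$

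with probability at least $0.8$. We also take $C$ so large that $(\varepsilon/N)^C\le\zeta/2$.

*The procedure.* For each $u\in\mathcal U$, draw two independent samples in this way and call the solver on each. Output the largest value of $\lceil1/Q(\bar x)\rceil$ over the nonzero answers $x$, or 1 if there is none. By (4.9), the output never exceeds $\alpha$. For the value of $u$ given by Lemma 4.5, each call returns, with probability at least $1/2$, a point with $F(x)\ge\sup F-\zeta$. The output is therefore $\alpha$ with probability at least $3/4$. ■

### 4.3 Proofs of the corollaries

**Proof of Corollary 2.1** Let $C$ be as in Theorem 2.2, and put $k_n=\lfloor n^{1/(2C)}\rfloor$. If $N\le k_n$ and $\varepsilon=1/k_n$, then $n\ge(N/\varepsilon)^C$, and an algorithm for MODE($M$) is an $(\varepsilon/N)^C$-solver.

Given a cubic graph with $N$ vertices, run the procedure of Theorem 2.2 with $\varepsilon=1/k_n$, for every $n\le2^{c_1N}$ such that $N\le k_n$. Abort each call to the solver after $2^{c_1N}$ steps, and return the largest output. For a small enough $c_1$ and large $N$, this takes time at most $2^{c_0N}$. It is correct with probability $2/3$ on every such graph as soon as some $n$ satisfies

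$$T(n)\le2^{c_1N}\quad\text{and}\quad N<\min\{\nu(1/k_n),k_n\}.$$

By (ETH), this happens for only finitely many even $N$. For large $n$, let $N$ be the least even integer with $T(n)\le2^{c_1N}$. It tends to infinity with $n$, so $N\ge\min\{\nu(1/k_n),k_n\}$. The result follows. ■

**Proof of Corollary 2.2** Since $\sup F_n\ge1/n$, Theorem 2.1 with $\varepsilon=1/(13n^2)$ solves MODE($M$) for large $n$, and smaller $n$ are handled with a fixed small $\varepsilon$. This gives (i) and the sufficiency in (ii) and (iii). Necessity follows from Corollary 2.1 and the monotonicity of $\nu$. ■

**Proof of Corollary 2.3** By Corollary 2.1, a polynomial algorithm forces $\nu(\varepsilon)=\mathrm O(\log(1/\varepsilon))$. Proposition A.2 excludes this when $M$ has compact support, which proves (i). For (ii), apply Theorem 2.2 with $\varepsilon=N^{-k}$, where $k>1/c$ is an integer, and with $n=\lceil(N/\varepsilon)^C\rceil$. The example follows from Proposition A.1. ■

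## A Appendix: on the superharmonic index of $K$

We begin with a general inequality. If $0<r<r'$, $M(r)\ge6\varepsilon$ and $M(r')\le\varepsilon$, then

$$\nu(\varepsilon)\,\log(r'/r)\ge\log2. \tag{A.1}$$

Indeed, let $G\in\mathcal S_{m+2}$ be within $\varepsilon$ of $M$. Then $G(t)+\varepsilon$ is a nonnegative concave function of $t^{-m}$, so $t^m(G(t)+\varepsilon)$ is nondecreasing. This gives $6\varepsilon r^m\le3\varepsilon r'^m$.

**Proposition A.1** *Assume (H). Suppose that $M$ is continuous, that it is continuously differentiable on $\{r>0:M(r)>0\}$, and that $\mathcal E(r)=-rM'(r)/M(r)$ is nondecreasing on this set. Let $r_\varepsilon$ satisfy $M(r_\varepsilon)=\varepsilon$. Then, for $\varepsilon<1/6$,*

$$\mathcal E(r_{6\varepsilon})/3\le\nu(\varepsilon)\le\mathcal E(r_\varepsilon)+4.$$

**Proof of Proposition A.1** We have

$$\log6=\int_{r_{6\varepsilon}}^{r_\varepsilon}\mathcal E(r)\,\frac{\mathrm dr}r\ge\mathcal E(r_{6\varepsilon})\log\frac{r_\varepsilon}{r_{6\varepsilon}},$$

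so the lower bound follows from (A.1).

For the upper bound, let $m=\max\{2,\lceil\mathcal E(r_\varepsilon)\rceil\}$. Put $G=M$ on $(0,r_\varepsilon]$, and $G(r)=\varepsilon(r_\varepsilon/r)^m$ beyond. Then $|G-M|\le\varepsilon$. On $(0,r_\varepsilon)$, the function $-r^{m+1}G'(r)=\mathcal E(r)\cdot r^mM(r)$ is a product of nonnegative nondecreasing functions. Beyond $r_\varepsilon$, it takes the constant value $m\varepsilon r_\varepsilon^m$, which is at least its left limit. It is thus nondecreasing, that is, $G\in\mathcal S_{m+2}$. ■

The logistic and sigmoid profiles are $\cosh^{-2}(r/2)$ and $1/\cosh r$. For the profiles of Section 3, in the order listed, $\mathcal E(r)$ equals

$$\frac{2sr^2}{1+r^2},\qquad pr^p,\qquad r\tanh\frac r2,\qquad r\tanh r,\qquad\frac{2r^2}{(1-r^2)^2},\qquad\frac{2sr^2}{1-r^2}.$$

All are nondecreasing, which gives the second column of the table. The last profile satisfies (H) with $\kappa=1$ for every $s>0$.

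**Proposition A.2** *Assume (H). If $M$ has compact support, then $\nu(\varepsilon)/\log(1/\varepsilon)\to\infty$ as $\varepsilon\to0$.*

**Proof of Proposition A.2** For $k\ge1$, let $\rho_k=\sup\{r:M(r)>6^{-k}\}$. This sequence is positive, nondecreasing and bounded. Letting $r\uparrow\rho_k$ and $r'\downarrow\rho_{k+1}$ in (A.1), we obtain

$$\frac{\log2}{\nu(6^{-k-1})}\le\log\frac{\rho_{k+1}}{\rho_k}.$$

So the series $\sum_k1/\nu(6^{-k})$ converges. Its terms are nonincreasing, hence $k/\nu(6^{-k})\to0$. ■

## References

[1] Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *The Canadian Journal of Statistics.* **31** 23–34.

[2] Abraham, C., Biau, G. and Cadre, B. (2004). On the asymptotic properties of a simple estimate of the mode. *ESAIM: Probability and Statistics.* **8** 1–11.

[3] Alman, J., Chu, T., Schild, A. and Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. *61st IEEE Symposium on Foundations of Computer Science.*

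[4] Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electronic Journal of Statistics.* **16** 2774–2795.

[5] Arora, S., Barak, B. and Steurer, D. (2015). Subexponential algorithms for unique games and related problems. *Journal of the ACM.* **62(5)**.

[6] Bădoiu, M., Har-Peled, S. and Indyk, P. (2002). Approximate clustering via core-sets. *34th ACM Symposium on Theory of Computing.* 250–257.

[7] Ben-David, S., Eiron, N. and Simon, H.U. (2002). The computational complexity of densest region detection. *Journal of Computer and System Sciences.* **64** 22–47.

[8] Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for $k$-NN density and mode estimation. *Advances in Neural Information Processing Systems.* **27** 2555–2563.

[9] Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *The Canadian Journal of Statistics.* **7** 159–167.

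[10] Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Transactions on Information Theory.* **21** 32–40.

[11] Garey, M.R., Johnson, D.S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science.* **1** 237–267.

[12] Harvey, F.R. and Lawson, H.B. (2013). $p$-convexity, $p$-plurisubharmonicity and the Levi problem. *Indiana University Mathematics Journal.* **62** 149–169.

[13] Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences.* **63** 512–530.

[14] Johnson, D.S. and Szegedy, M. (1999). What are the least tractable instances of max independent set? *10th ACM-SIAM Symposium on Discrete Algorithms.* 927–928.

[15] Lee, J.C.H., Li, J., Musco, C., Phillips, J.M. and Tai, W.M. (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.

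[16] Luo, X., Musco, C. and Widdershoven, C. (2023). Dimensionality reduction for general KDE mode finding. *40th International Conference on Machine Learning.* arXiv:2305.18755.

[17] Motzkin, T.S. and Straus, E.G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics.* **17** 533–540.

[18] Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

[19] Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics.* **33** 1065–1076.

[20] Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM.* **54(4)**.

[21] Shenmaier, V. (2019). A structural theorem for center-based clustering in high-dimensional Euclidean space. *Machine Learning, Optimization, and Data Science (LOD 2019).* Springer, Cham.

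[22] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
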